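\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{Tokenwise Anchoring: A Short Proof and a Correction of the
Contraction Principle for Recursive Meta-Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In recursive meta-distillation, each student is trained on a combination
of a base teacher and the preceding student. Flouro and Chadwick state
that every combination rule obeying five axioms contracts the KL
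divergence from the teacher. They argue the case of a linear mixture and
assert that the remaining cases are analogous. We show that the general
statement is false: a rule can satisfy all five axioms, interpolate
between student and teacher, and still fail to converge geometrically.

We then prove a corrected principle by taking the logarithm of one
inequality. If the target gives each token at least the weighted
geometric mean of its teacher and student probabilities, the divergence
contracts by the sharp factor $1-\alpha$, where $\alpha$ is the teacher's
weight. For the mixture, this hypothesis is the AM--GM inequality. We
also verify it, in a few lines, for the reverse-KL, Jensen--Shannon and
R\'enyi (order below one) barycenters, without computing them. The proof
needs neither the continuity and monotonicity axioms nor the log-sum
inequality.
\end{abstract}

\begin{IEEEkeywords}
Knowledge Distillation, Meta-Teacher, Contraction, Geometric Mean,
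Divergence Barycenter
\end{IEEEkeywords}

\subsection*{Why a New Proof Is Needed}
An abstract contraction principle should spare us a separate analysis of
each meta-teacher. The existing argument uses the linear form of one
meta-teacher, and the axioms cannot replace that form. What is missing is
a property that nonlinear rules share with the mixture and that makes
contraction immediate.

\section{Introduction}

Knowledge distillation~\cite{hinton} fits a student to the output
distribution $p$ of a teacher. In the recursive scheme of Flouro and
Chadwick~\cite{fc}, the next student is fitted to a meta-teacher $q$ built
from $p$ and the current student $s$. Their main result, the Abstract
Contraction Principle~\cite[Theorem~IV.4]{fc}, says that the divergence
from the teacher then shrinks by a fixed factor in each generation.

For the mixture $q=\alpha p+(1-\alpha)s$, the one case argued
in~\cite{fc}, our entire proof is as follows. By AM--GM,
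$q\ge p^\alpha s^{1-\alpha}$ at every token, and so
\[
 \sum_i p(i)\log\frac{p(i)}{q(i)}
 \le(1-\alpha)\sum_i p(i)\log\frac{p(i)}{s(i)} .
\]
Only the lower bound on $q$ is used. The same line therefore serves for
meta-teachers that are nonlinear or defined implicitly.

\subsection{Contributions}

\begin{enumerate}
\item Counterexamples: The principle is false as printed, for every
$\alpha\in(0,1)$ (Example~\ref{ex:stall} and
Proposition~\ref{prop:slow}).
\item Contraction Principle: With the anchoring axiom strengthened to
$q\ge p^\alpha s^{1-\alpha}$, it has a one-step proof and a sharp constant
(Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}).
\item Nonlinear Operators: We obtain contraction for the teacher--student
barycenters of all three divergences that~\cite{fc} proposes for building
meta-teachers, namely KL, Jensen--Shannon and R\'enyi
(Theorem~\ref{thm:ops}; R\'enyi orders above one are treated separately
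in Appendix~\ref{app:renyi}).
\item Fixed Points: The original axioms give convergence, though not at a
geometric rate, if weight zero returns the student
(Proposition~\ref{prop:qual}).
\end{enumerate}

Two limits should be stated plainly. We do not prove the theorem in its
printed generality, because it does not hold there. Also, for the mixture
alone, convexity of KL already gives a one-line proof, and ours improves
on it only by reducing it to its scalar core. The substantive
simplification is in the passage to other operators.

Comparison with the geometric mean is not our idea. It underlies the
analysis of logarithmic pools by Heskes~\cite{heskes}. Kimura and
Hino~\cite{kimura} make the comparison for unnormalized power means, and
Razafindralambo et al.~\cite{raz} for normalized ones. To our knowledge,
the counterexamples and the general argument for implicitly defined
barycenters are new.

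\subsection{Organization}

Notation is fixed in Section~\ref{sec:setup}. Section~\ref{sec:axioms}
contains the axioms, their repair and the counterexamples. Contraction is
proved in Section~\ref{sec:contraction}, and fixed points are treated in
Section~\ref{sec:fixed}. Section~\ref{sec:compare} compares the available
proofs, and Section~\ref{sec:conclusion} sums up.

\section{Setup and Notation}
\label{sec:setup}

\subsection{Recursive Distillation Setting}

\begin{definition}[Models and Operators]
Fix a finite vocabulary $\V$ with at least two tokens. At an input $x$,
write $p$ for the distribution of the teacher $T_0$ and $s_g$ for that of
the student $S_g$. A meta-teacher operator sends a pair $(p,s)$ and an
anchor weight $\alpha$ to a target $q=G_\alpha(p,s)$. The error of
generation $g$ is
\[
 D(S_g)=\E_x\KL(p\|s_g)=\E_x\sum_{i\in\V}p(i)\log\frac{p(i)}{s_g(i)} .
\]
\end{definition}

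Products, powers and inequalities of distributions are read token by
token. Logarithms are natural. By AM--GM we mean the inequality
$a^\alpha b^{1-\alpha}\le\alpha a+(1-\alpha)b$ for $a,b>0$ and
$0\le\alpha\le1$.

\subsection{Standing Assumptions}

Both assumptions are taken from~\cite{fc}.
\begin{enumerate}
\item Positivity: No model gives a token probability zero.
\item Realizability: $s_{g+1}=G_\alpha(p,s_g)$ at every input.
\end{enumerate}

\section{Axioms for Meta-Teacher Operators}
\label{sec:axioms}

\subsection{Operator Axioms}

In our notation, the axioms of~\cite{fc} are the following.
\begin{itemize}
\item \textbf{Axiom 1.} $q$ is a probability distribution.
\item \textbf{Axiom 2.} $q$ is positive when $p$ and $s$ are.
\item \textbf{Axiom 3.} $\min(q,p)\ge\alpha\min(r,p)$ for some reference
distribution $r$.
\item \textbf{Axiom 4.} $q$ is continuous in $(\alpha,p,s)$.
\item \textbf{Axiom 5.} $\KL(p\|q)$ decreases as $\alpha$ increases.
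\end{itemize}
We take the decrease in Axiom~5 to be strict as long as the divergence is
positive. The printed principle asserts that these axioms, together with
realizability and the convexity of KL, yield a $\beta\in(0,1)$ with
\begin{equation}
 D(S_{g+1})\le\beta\,D(S_g).\label{eq:claim}
\end{equation}

The distribution $r$ is left unspecified in~\cite{fc}. Our
counterexamples satisfy $q\ge\alpha p$, which gives Axiom~3 for
\emph{every} $r$, so they do not depend on how it is chosen.

\begin{definition}[Tokenwise Anchoring]
An operator obeying Axiom~1 is \emph{tokenwise anchored} if, for all $p$
and $s$,
\begin{equation}
 G_\alpha(p,s)\ge p^\alpha s^{1-\alpha}.\tag{A}\label{eq:A}
\end{equation}
\end{definition}

Since $p^\alpha s^{1-\alpha}\ge\min(p,s)$, condition~\eqref{eq:A} implies
Axiom~2, and also Axiom~3 with $r=s$.

\subsection{Existence Results}

The constructions proposed in~\cite[Theorems~III.4 and~III.5]{fc} are
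averaging and minimization of a weighted divergence. Call a positive
distribution $q$ a \emph{$\Delta$-barycenter} if it minimizes
\[
 \alpha\,\Delta(p,q)+(1-\alpha)\,\Delta(s,q)
\]
among positive distributions. For the divergences in Table~\ref{tab:h},
differentiation gives
\begin{equation}
 -\frac{\partial\Delta(a,q)}{\partial q(i)}
 =h\Bigl(\frac{a(i)}{q(i)}\Bigr),\label{eq:h}
\end{equation}
where $h(t)$ is strictly increasing, concave in $t$, and convex in
$\log t$. The R\'enyi divergence of order $\rho>0$, $\rho\neq1$, is
\[
 R_\rho(a,q)=\frac{\log Z_a}{\rho-1},\qquad
 Z_a=\sum_i a(i)^\rho q(i)^{1-\rho}.
\]

\begin{table}[t]
\centering
\caption{Divergences Satisfying~\eqref{eq:h}}
\label{tab:h}
\begin{tabular}{ll}
\toprule
$\Delta(a,q)$ & $h(t)$\\
\midrule
$\KL(a\|q)$ & $t$\\
$\KL(q\|a)$ & $\log t-1$\\
Jensen--Shannon & $\frac12\log\frac{1+t}{2}$\\
Squared Hellinger, $\sum(\sqrt a-\sqrt q)^2$ & $\sqrt t-1$\\
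\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Tokenwise Anchored Operators]
\label{thm:ops}
Condition~\eqref{eq:A} holds for:
\begin{enumerate}
\item the mixture $m=\alpha p+(1-\alpha)s$;
\item every $\Delta$-barycenter, if~\eqref{eq:h} holds with $h$ strictly
increasing, concave in $t$ and convex in $\log t$;
\item every $R_\rho$-barycenter with $0<\rho<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\gamma=p^\alpha s^{1-\alpha}$.

1) This is AM--GM.

2) By the Lagrange condition, $\alpha h(p/q)+(1-\alpha)h(s/q)$ takes the
same value $c$ at every token. Convexity in $\log t$ and concavity in $t$
give
\[
 h(\gamma/q)\le c\le h(m/q).
\]
Both $m$ and $q$ sum to one, so $m\le q$ at some token. Hence
$c\le h(1)$, and $\gamma\le q$ at all tokens.

3) The Lagrange condition is
\begin{equation}
 \alpha\frac{(p/q)^\rho}{Z_p}+(1-\alpha)\frac{(s/q)^\rho}{Z_s}=1,
 \label{eq:renyi}
\end{equation}
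where the constant is found by averaging against $q$. AM--GM gives
$Z_p,Z_s\le1$, and then shows that the left side is at least
$(\gamma/q)^\rho$.
\end{proof}

Part~3 covers both argument orders, because $R_\rho(q,a)$ is a positive
multiple of $R_{1-\rho}(a,q)$.

\subsection{Failure Under the Original Axioms}

Fix $\alpha\in(0,1)$ and a single input. To check Axiom~5 we use the
following fact. For a positive distribution $s\ne p$,
\begin{equation}
 \lambda\mapsto\KL\bigl(p\,\|\,p+\lambda(s-p)\bigr)\label{eq:segment}
\end{equation}
is strictly increasing on $[0,1]$. Indeed, it is convex, vanishes at $0$,
and is positive elsewhere.

\begin{example}[Anchoring Without Convergence to the Teacher]
\label{ex:stall}
Let $u$ be uniform and put $G_\alpha(p,s)=\alpha p+(1-\alpha)u$.
Axioms~1--4 are immediate, and Axiom~5 follows from~\eqref{eq:segment}.
If $p\ne u$, then $s_1=s_2=\cdots\ne p$. Thus $D(S_2)=D(S_1)>0$, which
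contradicts~\eqref{eq:claim}. This also refutes the fixed-point
statement~\cite[Theorem~V.3]{fc}.
\end{example}

That operator ignores the student, and one might hope to save the
principle by excluding such rules. The next result shows that this is not
enough.

\begin{proposition}[Interpolation Without Contraction]
\label{prop:slow}
There is an operator satisfying Axioms~1--5 and $q\ge\alpha p$ whose
output moves along the segment from $s$ to $p$ as $\alpha$ goes from $0$
to $1$, and which has the following property. For every
$\alpha\in(0,1)$, every $p$ and every $s_0\neq p$, no $\beta<1$
satisfies~\eqref{eq:claim} for all $g$.
\end{proposition}

\begin{proof}
Let $d(s)=\max_i\bigl(1-s(i)/p(i)\bigr)$. This lies in $[0,1)$ and
vanishes only at $s=p$. Put $G_1(p,s)=p$, and for $\alpha<1$ put
\[
 q=G_\alpha(p,s)=p+\frac{s-p}{1+\kappa\,d(s)},\qquad
 \kappa=\frac{\alpha}{1-\alpha}.
\]
This is a convex combination of $p$ and $s$, so Axioms~1 and~2 hold.
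Next,
\begin{equation}
 d(q)=\frac{d(s)}{1+\kappa\,d(s)}\le\frac1{1+\kappa}=1-\alpha,
 \label{eq:d}
\end{equation}
which says that $q\ge\alpha p$. Continuity is clear for $\alpha<1$. At
$\alpha=1$ it holds because $q\ge\alpha p$ implies
$\|q-p\|_1\le2(1-\alpha)$. Axiom~5 follows from~\eqref{eq:segment}.

By~\eqref{eq:d}, each generation adds $\kappa$ to $1/d$. Since $d$ scales
linearly along the segment from $p$ to $s_0$,
\[
 s_g-p=\frac{s_0-p}{1+g\kappa\,d(s_0)} .
\]
Pinsker's inequality $\KL(p\|s)\ge\frac12\|p-s\|_1^2$~\cite{ct} now
bounds $D(S_g)$ below by a positive multiple of $(g+1)^{-2}$. This
excludes $D(S_g)\le\beta^gD(S_0)$.
\end{proof}

\section{Contraction Analysis}
\label{sec:contraction}

\subsection{Contraction Principle}

\begin{theorem}[Corrected Contraction Principle]
\label{thm:main}
Let $\alpha\in(0,1]$. For every tokenwise anchored operator, and in
particular for every operator in Theorem~\ref{thm:ops},
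\[
 D(S_{g+1})\le(1-\alpha)\,D(S_g).
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:A} and realizability, $p/s_{g+1}\le(p/s_g)^{1-\alpha}$. Take
logarithms, and average over $i\sim p$ and over $x$.
\end{proof}

\begin{corollary}[Geometric Convergence]
\label{cor:geo}
For these operators, $D(S_g)\le(1-\alpha)^gD(S_0)$ for all $g\ge1$.
\end{corollary}

\begin{remark}[Several Generations]
Suppose the target is $\alpha p+(1-\alpha)\sum_{j\le g}v_js_j$ for a
probability vector $v$. By AM--GM with several terms, it is at least
$p^\alpha\prod_js_j^{(1-\alpha)v_j}$. The same proof gives
\[
 D(S_{g+1})\le(1-\alpha)\sum_{j\le g}v_jD(S_j).
\]
One cannot obtain~\eqref{eq:claim} for all such weights, since $v_0=1$
makes $s_1=s_2=\cdots$.
\end{remark}

\subsection{Convergence Rate Characterization}

\begin{proposition}[Sharpness]
\label{prop:sharp}
No factor smaller than $1-\alpha$ is valid for all teachers and students,
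even for the mixture on two tokens.
\end{proposition}

\begin{proof}
Take $p=(1-\varepsilon,\varepsilon)$ and $s=(1-t,t)$. As
$\varepsilon\to0$,
\[
 \frac{\KL(p\|\alpha p+(1-\alpha)s)}{\KL(p\|s)}
 \to\frac{\log(1-(1-\alpha)t)}{\log(1-t)},
\]
and the right side tends to $1-\alpha$ as $t\to0$.
\end{proof}

\section{Fixed-Point Analysis}
\label{sec:fixed}

\subsection{Fixed-Point Characterization}

\begin{corollary}[The Teacher Is the Only Fixed Point]
If~\eqref{eq:A} holds with $\alpha\in(0,1]$, then $p$ is the unique fixed
point of $s\mapsto G_\alpha(p,s)$, and every orbit converges to it.
\end{corollary}

\begin{proof}
We have $G_\alpha(p,p)\ge p$ and both sides sum to one, so $p$ is fixed.
Corollary~\ref{cor:geo}, applied at a single input, and Pinsker's
inequality give $s_g\to p$ from any start. This leaves no room for
another fixed point.
\end{proof}

\subsection{Convergence Under the Original Axioms}

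In~\cite[Example~III.8]{fc}, weight zero means training on the previous
student alone. Making this a hypothesis restores convergence by the
standard Lyapunov argument~\cite{lasalle}. By
Proposition~\ref{prop:slow}, it does not restore a geometric rate.

\begin{proposition}[Qualitative Convergence]
\label{prop:qual}
Suppose Axioms~1, 2, 4 and~5 hold for weights in $[0,1]$, and
$G_0(p,s)=s$. Then for each $\alpha>0$ we have $s_g\to p$ at every input.
If $D(S_0)<\infty$, then also $D(S_g)\to0$.
\end{proposition}

\begin{proof}
Fix an input and put $f(s)=\KL(p\|s)$. Axiom~5 gives
$f(G_\alpha(p,s))\le f(s)$, with equality only at $s=p$. So $f(s_g)$
decreases to a limit $\ell$. The set $\{f\le f(s_0)\}$ is compact and
consists of positive distributions, so $(s_g)$ has a positive limit point
$s^*$. By continuity, $f(s^*)=\ell=f(G_\alpha(p,s^*))$. Hence $s^*=p$ and
$\ell=0$, and $s_g\to p$. Dominated convergence gives the last claim.
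\end{proof}

\section{Comparison to Prior Proofs}
\label{sec:compare}

\subsection{Positioning}

Table~\ref{tab:compare} lists the tool behind each argument and the
operators it reaches.

\begin{table*}[t]
\centering
\caption{Arguments Yielding KL Contraction}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
\textbf{Argument} & \textbf{Tool} & \textbf{Operators Covered}\\
\midrule
Flouro and Chadwick~\cite{fc} & Log-sum inequality & Mixture\\
Textbook~\cite{ct,melbourne} & Convexity of KL & Mixture\\
Generalized means~\cite{kimura,raz} & Power-mean inequality &
Power means of order in $[0,1]$\\
This paper & Tokenwise bound~\eqref{eq:A} &
Mixture and all barycenters in Theorem~\ref{thm:ops}\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Key Distinctions}

\emph{From the Original Proof.}
The argument in~\cite{fc} first derives
$D(S_{g+1})\le D(S_g)-\log(1-\alpha)$, which is not a contraction. It
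then appeals to the log-sum inequality for the factor $1-\alpha$. We
reach that factor with neither step.

\emph{From the Convexity Proof.}
The shortest earlier argument we know is
\[
 \KL(p\|\alpha p+(1-\alpha)s)\le\alpha\KL(p\|p)+(1-\alpha)\KL(p\|s).
\]
The left side is the skew divergence, whose convexity is recorded
in~\cite[Proposition~III.3]{melbourne}. This proof quotes convexity of
KL, which~\cite{ct} derives from the log-sum inequality. Like ours, it
rests in the end on concavity of the logarithm. It requires $q$ to
\emph{equal} an arithmetic mean, whereas we require only that $q$
\emph{dominate} a geometric one.

\emph{From Generalized Means.}
These are the closest precedents. Kimura and Hino~\cite{kimura} note that
the unnormalized geometric mean rescales KL, and that the divergence is
monotone in the order of the mean. Together these facts give the mixture
bound. Razafindralambo et al.~\cite{raz} prove a log-likelihood guarantee
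for normalized means of order in $[0,1]$. Both works start from a formula
for the mean. Normalized power means are barycenters~\cite{amari}, with
$h(t)=t^\rho$ or $\log t$ up to an affine change, so they fall under
Theorem~\ref{thm:ops}. Its proof reads the bound directly from the
standard Lagrange condition and needs no formula.

\subsection{Relation to Recent Iterative Distillation Work}

Xie et al.~\cite{topd} use the same linear mixture as a proximal teacher
and prove geometric convergence in $L_1$, up to optimization error.
Bertrand et al.~\cite{bertrand} and Ferbach et al.~\cite{ferbach} study
the stability of generative models retrained on mixtures of real and
synthetic data. These analyses concern specific linear mixtures and are
unaffected by our counterexamples.

\section{Conclusion}
\label{sec:conclusion}

The five axioms of recursive meta-distillation do not imply contraction.
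The bound $q\ge p^\alpha s^{1-\alpha}$ implies it in one step, with the
best uniform constant. It holds for the mixture and for the standard
divergence barycenters of Theorem~\ref{thm:ops}.

\subsection{Future Directions}

We leave two questions unanswered.
\begin{itemize}
\item Which $f$-divergences have barycenters that contract KL uniformly
over teachers and students?
\item What is the sharp factor for R\'enyi orders above one?
\end{itemize}

\appendices

\section{Toy Illustration (2-Token Vocabulary)}

Take $p=(\frac12,\frac12)$, $s_0=(\frac14,\frac34)$ and $\alpha=\frac12$.
Writing $s_g=\frac12(1-d_g,1+d_g)$, we have
$D(S_g)=-\frac12\log(1-d_g^2)$. The mixture gives $d_g=2^{-g-1}$, while
the operator of Proposition~\ref{prop:slow} gives $d_g=1/(g+2)$. Both
satisfy Axioms~1--5, but only the first satisfies~\eqref{eq:A}.

\begin{center}
\footnotesize
\begin{tabular}{l|cccc}
\toprule
$g$ & 0 & 2 & 5 & 10\\
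\midrule
Mixture & 0.144 & 0.0079 & 0.00012 & $1.2\cdot10^{-7}$\\
$2^{-g}D(S_0)$ & 0.144 & 0.036 & 0.0045 & $1.4\cdot10^{-4}$\\
Prop.~\ref{prop:slow} & 0.144 & 0.032 & 0.010 & $3.5\cdot10^{-3}$\\
\bottomrule
\end{tabular}
\end{center}

\section{R\'enyi Orders Above One}
\label{app:renyi}

Nothing in the main text depends on this appendix. The target is the
second argument of $R_\rho$, as in our definition of a barycenter. We
make no claim for the reversed order when $\rho>1$.

\begin{proposition}[Contraction for $\rho>1$]
For $\rho>1$ and $\alpha\in(0,1)$, every $R_\rho$-barycenter $q$ satisfies
\[
 \KL(p\|q)\le\frac{\rho}{\rho+\alpha}\,\KL(p\|s).
\]
\end{proposition}

\begin{proof}
We use Chebyshev's association inequality: two increasing functions of
one random variable have nonnegative covariance. Put $\xi=p/q$,
$X=\xi^\rho/Z_p$ and $F=\alpha X+\rho\log(s/q)$.

Equation~\eqref{eq:renyi} also holds for $\rho>1$. It shows that
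$\alpha X<1$, and that $F$ differs by a constant from
$\alpha X+\log(1-\alpha X)$, which decreases in $\xi$. Since
$\E_q\xi=\E_qX=1$,
\[
 \E_pF=\E_q[\xi F]\le\E_qF=\alpha-\rho\KL(q\|s)\le\alpha .
\]
As $Z_p=\E_p\xi^{\rho-1}$, Chebyshev's inequality and
$\xi\ge1+\log\xi$ give
\[
 \E_pX=\frac{\E_p\xi^\rho}{\E_p\xi^{\rho-1}}\ge\E_p\xi\ge1+\KL(p\|q).
\]
Finally, $\E_p\log(s/q)=\KL(p\|q)-\KL(p\|s)$. Substituting the last two
relations into $\E_pF\le\alpha$ gives
$(\alpha+\rho)\KL(p\|q)\le\rho\KL(p\|s)$.
\end{proof}

\end{document}
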